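\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[textwidth=6.5in,top=1.1in,bottom=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Proximal Identification of Indirect and Intervening Effects\\ from a Single Bias Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an unmeasured variable confounds exposure, mediator and outcome, mediation effects can still be recovered from proxies. Bai, Cui and Sun gave three such formulas, of outcome regression, weighting and hybrid type, for the population intervention indirect effect and for the effect of an intervening variable. They derived the formulas one at a time and then deduced multiple robustness. We give a shorter proof that runs in the opposite direction. For arbitrary working functions, the bias of the multiply robust expression is a sum of two products. There are four factors, and each of the four bridge equations makes one of them vanish. All six identification statements follow together with their multiple robustness. The argument needs neither uniqueness of the bridges nor existence of those absent from the formula in question.
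\end{abstract}

\section{Introduction}

Mediation analysis is difficult when the exposure cannot ethically be assigned, or cannot be manipulated at all, and when its confounders are not recorded. \citet{bcs} treat these difficulties together. Their main result (Theorems 3.1--3.4 there) identifies two counterfactual means by three formulas, each built from two of four confounding bridge functions.

The three formulas rest on different hypotheses, so checking that they agree when all four bridges exist would not prove the result. This paper instead derives them from one identity that holds whether or not any bridge exists.

\subsection{Prior works on proximal mediation}

\begin{example}\emph{\textbf{(Two motivating exposures)}}
In the applications discussed by \citet{bcs}, hazardous drinking cannot be assigned, so one asks how depression would change if only the mediator took its unexposed value. Chronic pain cannot be switched off, so one intervenes on the prescribing physician's perception of it.
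\end{example}

The first question leads to the population intervention indirect effect (PIIE) of \citet{fulcher}, and the second to the intervening variable of \citet{wen}. Both papers exclude unmeasured confounding of the mediator. Proximal inference addresses hidden confounding through outcome bridges \citep{miao} or exposure bridges \citep{cui}. \citet{dukes} nested these bridges to obtain three formulas for natural effects, and \citet{bcs} adapted that scheme to the two estimands above. Further extensions cover recanting witnesses \citep{path,hidden}.

\subsection{Prior works on product formulas for the bias}

\begin{example}\emph{\textbf{(A product formula without proxies)}}\label{ex:product}
Let $A$ be binary and $b(X)=\E[Y\mid A=0,X]$. For bounded $h(X)$ and $q(X)$,
\[
\E[Ah+(1-A)q(Y-h)]-\E[Ab]=\E[\{A-(1-A)q\}(h-b)].
\]
\end{example}

Identities of this familiar kind underlie robust estimation; see \citet{rotnitzky} for a general account and \citet{tts} for multiple robustness in mediation. \citet{meza} use the mixed bias structure for inference with nested bridges. Closest to our argument are \citet{kallus} and \citet{stochastic}, who obtain identification by pairing an outcome bridge with an exposure bridge. That route assumes that bridges of both types exist. Two of the three formulas considered here assume only one type.

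\subsection{Our contribution}

We expand the multiply robust expression around two regressions on the unmeasured confounder, which always exist. This gives:
\begin{itemize}
\item \textbf{One proof of all the formulas:} Theorem~\ref{thm:main} contains Theorems 3.1--3.4 of \citet{bcs}. Its full proof, including the counterfactual step, is Appendix~\ref{app:id} and uses only elementary conditioning.
\item \textbf{Robustness without further cases:} The same identity proves multiple robustness. The influence function and its remainder then take a few lines.
\end{itemize}

\section{Two Causal Models and Their Common Functional}

Let $A$ be a binary exposure, $M\in\mathcal S$ a mediator and $Y$ an outcome. Write $C=(U,X)$, where $X$ is measured and $U$ is not. Variables take values in standard Borel spaces, and $f$ denotes a probability or a density with respect to a fixed $\sigma$-finite measure. Conditional statements hold almost surely. Assumptions~\ref{as:pos}, \ref{as:piie} and \ref{as:int} are, respectively, Assumptions 6, 7--9 and 10--12 of \citet{bcs}.

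\begin{assumption}\emph{(Positivity)}:\label{as:pos}
$f(A=a\mid C)>0$ and $f(m\mid A=a,C)>0$ for all $a\in\{0,1\}$ and $m\in\mathcal S$.
\end{assumption}

\begin{assumption}\emph{(PIIE model)}:\label{as:piie}
For all $a,a^*,m$: (i) $M(a)=M$ on $\{A=a\}$ and $Y(a,m)=Y$ on $\{A=a,M=m\}$; (ii) $M(a)\indep A\mid C$; (iii) $Y(a,m)\indep M(a^*)\mid A=a,C$.
\end{assumption}

As in that paper, (iii) is understood to permit the substitution
\[
\E[Y(a,M(a^*))\mid M(a^*)=m,A=a,C]=\E[Y(a,m)\mid A=a,C],
\]
which is automatic for a discrete mediator.

The second model concerns an intervening variable $A_M$. The superscript $G$ refers to a trial that assigns $A_M$ by an independent coin flip in the same population. Thus, given $A_M^G=a_M$, the vector $(C^G,A^G,M^G,Y^G)$ has the law of $(C,A,M(a_M),Y(a_M))$.

\begin{assumption}\emph{(Intervening variable model)}:\label{as:int}
(i) $(M(a_M),Y(a_M))=(M,Y)$ on $\{A_M=a_M\}$, and $A_M=A$; (ii) $M^G\indep A^G\mid A_M^G,C^G$; (iii) $Y^G\indep A_M^G\mid A^G,M^G,C^G$.
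\end{assumption}

Let $(M^*,Y^*)$ be $(M(0),Y(A,M(0)))$ in the first model and $(M(a_M=0),Y(a_M=0))$ in the second. In either case the effect of interest is $\E[Y]-\Psi$, where $\Psi=\E[Y^*]$ and $Y,Y^*$ are integrable. Define the latent regressions
\[
\mu=\mu(M,C)=\E[Y\mid A=1,M,C],\qquad \eta=\eta(C)=\E[\mu\mid A=0,C].
\]
The following is the generalized front-door formula of \citet{fulcher} and \citet{wen}, written conditionally on $C$. We include its proof.

\begin{proposition}\label{prop:oracle}
Under Assumption~\ref{as:pos} and either Assumption~\ref{as:piie} or \ref{as:int},
\[
\E[Y^*\mid C]=\E[(1-A)Y+A\eta\mid C].
\]
\end{proposition}

\section{Identification from a Single Bias Identity}

\subsection{Proxies and bridge equations}

We observe $(A,M,Y,X)$ and two proxies $Z,W$ for $U$. A \emph{stratum} $S$ fixes the value of $X$ and possibly those of $A$ and $M$. A proxy $T$ is \emph{complete in} $S$ if zero is the only square-integrable $g(U)$ with $\E[g(U)\mid T,S]=0$. The next three conditions are Assumptions 1, 2 and 4 of \citet{bcs}.

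\begin{assumption}\emph{(Proxies)}:\label{as:proxy}
(i) $Z\indep(W,M,Y)\mid A,C$; (ii) $W\indep(A,M)\mid C$.
\end{assumption}

\begin{assumption}\emph{(Completeness of $Z$)}:\label{as:Z}
$Z$ is complete (i) in each stratum $\{A=a,M=m,X=x\}$; (ii) in each stratum $\{A=0,X=x\}$.
\end{assumption}

\begin{assumption}\emph{(Completeness of $W$)}:\label{as:W}
$W$ is complete (i) in each stratum $\{A=1,M=m,X=x\}$; (ii) in each stratum $\{A=0,X=x\}$.
\end{assumption}

For functions $h_1(W,M,A,X)$, $h_0(W,A,X)$, $q_1(Z,M,X)$ and $q_0(Z,X)$, put
\begin{align*}
H_1&=h_1(W,M,1,X), & \rho_1&=(1-A)q_0-Aq_1,\\
H_0&=h_0(W,1,X), & \rho_0&=A-(1-A)q_0.
\end{align*}
The bridge equations are
\begin{align}
\E[h_1(W,M,A,X)-Y\mid Z,A,M,X]&=0,\label{eq:h1}\\
\E[h_0(W,a,X)-h_1(W,M,a,X)\mid Z,A=0,X]&=0\quad(a=0,1),\label{eq:h0}\\
\E[\rho_1\mid W,M,X]&=0,\label{eq:q1}\\
\E[\rho_0\mid W,X]&=0.\label{eq:q0}
\end{align}
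Dividing \eqref{eq:q1} by $f(A=1\mid W,M,X)$ and \eqref{eq:q0} by $f(A=0\mid W,X)$ gives the equivalent odds forms used by \citet{bcs}. Their multiply robust expression, after cancellation of the terms with $a=0$, is
\begin{equation}\label{eq:phi}
\phi=\phi(h,q)=(1-A)Y+Aq_1(Y-H_1)+(1-A)q_0(H_1-H_0)+AH_0.
\end{equation}

We keep two conventions that are implicit in their proofs. First, the working functions and the products obtained by expanding \eqref{eq:phi} are integrable. Second, a function to which completeness is applied belongs to the class for which completeness is assumed. Appendix~\ref{app:complete} lists these functions and shows that the result is false without the second convention.

\subsection{The identity and the three formulas}

Define two latent errors and two latent imbalances:
\begin{align*}
e_1&=\E[H_1\mid M,C]-\mu, & r_1&=\E[\rho_1\mid M,C],\\
e_0&=\E[H_0\mid C]-\eta, & r_0&=\E[\rho_0\mid C].
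\end{align*}

\begin{proposition}\emph{(\textbf{Bias identity}):}\label{prop:bias}
Suppose that Assumptions~\ref{as:pos} and \ref{as:proxy} hold, along with either Assumption~\ref{as:piie} or \ref{as:int}. For arbitrary $h_1,h_0,q_1,q_0$,
\begin{equation}\label{eq:bias}
\E[\phi-Y^*\mid C]=\E[r_1e_1\mid C]+r_0e_0.
\end{equation}
\end{proposition}

No bridge equation or completeness condition is involved here. Their role is to remove one factor from each product.

\begin{theorem}\label{thm:main}
Under the assumptions of Proposition~\ref{prop:bias}, the following hold.

\emph{(Part 1) (\textbf{Outcome regression}):} If $h_1,h_0$ solve \eqref{eq:h1}--\eqref{eq:h0} and Assumption~\ref{as:Z} holds, then
\[
\Psi=\E[h_0(W,A,X)].
\]

\emph{(Part 2) (\textbf{Weighting}):} If $q_1,q_0$ solve \eqref{eq:q1}--\eqref{eq:q0} and Assumption~\ref{as:W} holds, then
\[
\Psi=\E[Aq_1(Z,M,X)Y+(1-A)Y].
\]

\emph{(Part 3) (\textbf{Hybrid}):} If $h_1,q_0$ solve \eqref{eq:h1} and \eqref{eq:q0}, and Assumption~\ref{as:Z}(i) and either part of Assumption~\ref{as:W} hold, then
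\[
\Psi=\E\big[(1-A)\{q_0(Z,X)h_1(W,M,1,X)+h_1(W,M,0,X)\}\big].
\]

\emph{(Part 4) (\textbf{Multiple robustness}):} In each of these three cases, $\E[\phi]=\Psi$ for every choice of the other two functions.
\end{theorem}

The proof is summarized by the following table. The middle column gives Part 4, and the last column turns $\phi$ into the stated formula.
\begin{center}
\begin{tabular}{lcc}
\toprule
Formula & Vanishing factors in \eqref{eq:bias} & Functions set to zero\\
\midrule
Outcome regression & $e_1,\ e_0$ & $q_1,\ q_0$\\
Weighting & $r_1,\ r_0$ & $h_1,\ h_0$\\
Hybrid & $e_1,\ r_0$ & $q_1,\ h_0$\\
\bottomrule
\end{tabular}
\end{center}

\section{Consequences for Semiparametric Inference}

Because $\phi$ is affine in $h$ and in $q$ separately, the influence function can be obtained without differentiating a bridge equation.

\begin{corollary}\label{cor:if}
Assume the conditions of Part 1 of Theorem~\ref{thm:main}, and let $q$ solve \eqref{eq:q1}--\eqref{eq:q0}.

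(i) For any working functions $h',q'$, with corresponding $H_j'$ and $\rho_j'$,
\[
\E[\phi(h',q')]-\Psi=\sum_{j=0}^1\E[(\rho_j'-\rho_j)(H_j'-H_j)].
\]

(ii) Let $P$ be the observed data law, and let $\dd P_t=(1+ts_t)\,\dd P$ be laws under which \eqref{eq:h1}--\eqref{eq:h0} have solutions $h^t$. Put $\Psi_t=\E_t[h_0^t(W,A,X)]$. If $s_t\to s$ and $\phi(h^t,q)\to\phi(h,q)$ in $L_2(P)$ as $t\to0$, then
\[
(\Psi_t-\Psi)/t\longrightarrow\E[\{\phi(h,q)-\Psi\}s].
\]
The integrability convention applies to each combination of working functions and each law involved.
\end{corollary}

Thus $\phi-\Psi$ is an influence function along these paths, as in Theorem 4.1 of \citet{bcs}. It is the efficient one whenever the scores $s$ span a dense subspace of the mean-zero functions in $L_2(P)$. Their tangent space argument for this condition and their large-sample theory are separate from identification, and we do not reprove them.

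\section{Comparison with \citet{bcs} and \citet{kallus}}

The formulas and the function $\phi$ are due to \citet{bcs}, following \citet{dukes}. The use of completeness to pass from an observed moment to a latent one goes back to \citet{miao} and, for exposure bridges, to \citet{cui}. We retain that step.

What the identity replaces is the rest of the argument. \citet{bcs} express the exposure bridges through latent propensity odds, and transform the front-door integral in a separate calculation for each formula and each estimand. They then establish robustness by three further calculations, each of which invokes an identification formula. Here the pointwise identity \eqref{eq:pointwise} does the work of all these calculations, and no inverse probability weight is ever inserted into the front-door integral. In addition, their hybrid theorem is stated under Assumption~\ref{as:W}(i), whereas its proof invokes \ref{as:W}(ii). Our argument covers both versions.

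\citet{kallus} avoid completeness by assuming a latent bridge of one type and an observed bridge of the other. \citet[Lemma 2.2 and Theorem 2.1]{stochastic} follow this approach for stochastic interventions, using a product formula centered at a pair of observed bridges. Corollary~\ref{cor:if}(i) is a formula of that kind. It cannot serve as the starting point for Theorem~\ref{thm:main}, since it presupposes all four bridges. Centering at $(\mu,\eta)$ removes this requirement and compares $\phi$ directly with the counterfactual mean.

\appendix
\bigskip
\begin{center}\LARGE Appendix\end{center}

\section{Completeness and square-integrability}\label{app:complete}

This appendix concerns the meaning of the hypotheses and is not used in the proofs. We apply completeness to
\[
e_1,\qquad e_0,\qquad \frac{r_1}{f(A=1\mid M,C)},\qquad \frac{r_0}{f(A=0\mid C)}.
\]
Up to sign, \citet{bcs} apply it to the same functions, so we require no extra square-integrability. For Part 3 under Assumption~\ref{as:W}(i), the last function is replaced by $r_0/f(A=1,m\mid C)$. Each function is automatically integrable in the stratum where it is used; for the ratios, see \eqref{eq:bayes}. The convention is therefore vacuous if $U$ has finite support, or if completeness is defined through integrable functions. In general it cannot be omitted.

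To see this, we use a construction in the spirit of the classical boundedly complete but incomplete families \citep{lehmann}. Let $X$ be constant, $Z=U\in\{0,1,\dots\}$ and $f(A=1)=1/2$. Put $\nu(0)=-1$ and $\nu(u)=2^{-u}$ for $u\ge1$. Let $U$ have mass function $p(u)=3\cdot4^{-u-1}$ given $A=0$, and $p+\nu/4$ given $A=1$. Given $(U,A)$, draw $W$ and $M$ independently, with $W=U$ if $U\ge1$ and
\[
f(w\mid U=0)=2^{-w}\ \ (w\ge1),\qquad
f(m\mid u)=2^{-u-m-1}+(1-2^{-u})I(m=u)\ \ (m\ge0).
\]
Set $M(0)=M(1)=M$ and $Y(a,m)=I(m=0)$. Assumptions~\ref{as:pos}, \ref{as:piie}, \ref{as:proxy} and \ref{as:Z} hold by construction.

A signed measure $\lambda$ on the values of $U$ induces the zero measure on $W$ exactly when $\lambda(w)+2^{-w}\lambda(0)=0$ for all $w\ge1$, that is, when it is a multiple of $\nu$. Hence $\E[g(U)\mid W,S]=0$ forces $g$ to be a multiple of $\nu/f(\cdot\mid S)$. In every stratum of Assumption~\ref{as:W} we have $f(u\mid S)\asymp4^{-u}$, so this ratio has order $2^u$. It is square-integrable under neither the stratum law nor the marginal law of $U$. Both parts of Assumption~\ref{as:W} therefore hold.

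Since $W\indep A$ and $(W,M)\indep A\mid U$, the bounded functions $h_1=I(M=0)$, $q_0=1$ and $q_1=p(Z)/\{p(Z)+\nu(Z)/4\}$ solve \eqref{eq:h1}, \eqref{eq:q1} and \eqref{eq:q0}. The weighting and hybrid formulas both return $\E[Y\mid A=0]$. However,
\[
\Psi=\E[Y]=\E[Y\mid A=0]+\frac18\sum_{u\ge0}\nu(u)2^{-u-1}=\E[Y\mid A=0]-\frac1{24}.
\]
With $p(u)=2^{-u-1}$ instead, Assumption~\ref{as:W}(i) and this discrepancy persist, although $r_0/f(A=0\mid C)=\nu/(4p)$ is now bounded. So under \ref{as:W}(i) the convention must indeed refer to $r_0/f(A=1,m\mid C)$.

\section{Proofs of the identification results}\label{app:id}

By positivity and Bayes' rule, the laws of $U$ in strata with the same $x$ have the same null sets, as do the laws of $(M,C)$ given $A=0$ and given $A=1$. We use this without further comment.

\subsection{Proof of Proposition~\ref{prop:oracle}}

In either model, part (i) of the assumption gives $(M^*,Y^*)=(M,Y)$ on $\{A=0\}$, and part (ii) gives $M^*\indep A\mid C$. So the law of $M^*$ given $(A=1,C)$ is that of $M$ given $(A=0,C)$. Parts (i) and (iii) give
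\[
\E[Y^*\mid A=1,M^*=m,C]=\mu(m,C).
\]
Indeed, in the first model both sides equal $\E[Y(1,m)\mid A=1,C]$. In the second they are the means of $Y^G$ given $(A^G=1,M^G=m,C^G)$ in the two arms of the trial, which agree. Integrating over $m$ yields $\E[Y^*\mid A=1,C]=\eta$, while $Y^*=Y$ on $\{A=0\}$. \qed

\subsection{Proof of Proposition~\ref{prop:bias}}

Assumption~\ref{as:proxy}(i) gives
\begin{equation}\label{eq:Z}
\E[Y\mid Z,A=1,M,C]=\mu,\qquad \E[\mu\mid Z,A=0,C]=\eta.
\end{equation}
It also gives $W\indep Z\mid A,M,C$, which combines with (ii) to give $W\indep(Z,A,M)\mid C$. Hence
\begin{equation}\label{eq:W}
\E[H_1\mid Z,A,M,C]=\mu+e_1,\qquad \E[H_0\mid Z,A,M,C]=\eta+e_0.
\end{equation}
Adding and subtracting $\mu$ and $\eta$ in \eqref{eq:phi}, we have pointwise
\begin{equation}\label{eq:pointwise}
\begin{aligned}
\phi={}&(1-A)Y+A\eta\\
&+Aq_1(Y-\mu)+(1-A)q_0(\mu-\eta)\\
&+\rho_1(H_1-\mu)+\rho_0(H_0-\eta).
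\end{aligned}
\end{equation}
Take expectations given $C$.\footnote{The inserted terms are integrable given $C$. The term $Aq_1\mu$ is a conditional expectation of $Aq_1Y$. Given $(A=0,C)$, the variables $q_0$ and $\mu$ are independent, and $\mu$ is integrable by the preceding proof.} The first line gives $\E[Y^*\mid C]$ by Proposition~\ref{prop:oracle}. The second gives zero by \eqref{eq:Z}. By \eqref{eq:W}, the third gives $\E[\rho_1e_1+\rho_0e_0\mid C]=\E[r_1e_1\mid C]+r_0e_0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{The errors.} By \eqref{eq:Z} and \eqref{eq:W}, equation \eqref{eq:h1} at $A=1$ reads $\E[e_1\mid Z,A=1,M,X]=0$. Assumption~\ref{as:Z}(i) gives $e_1=0$. Once $e_1=0$, equation \eqref{eq:h0} at $a=1$ likewise reads $\E[e_0\mid Z,A=0,X]=0$, and Assumption~\ref{as:Z}(ii) gives $e_0=0$.

\medskip\noindent
\emph{The imbalances.} Since $W\indep(Z,A,M)\mid C$, equations \eqref{eq:q1} and \eqref{eq:q0} read $\E[r_1\mid W,M,X]=0$ and $\E[r_0\mid W,X]=0$. The law $F_W(\cdot\mid u,x)$ of $W$ is the same in every stratum $S$ with $X=x$. Thus $\E[g(U)\mid W,S]=0$ means $\int F_W(\cdot\mid u,x)g(u)\,\dd F(u\mid S)=0$, a condition on the measure $g(u)\,\dd F(u\mid S)$ alone. Up to positive factors free of $u$, Bayes' rule gives
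\begin{equation}\label{eq:bayes}
\begin{aligned}
r_1\,\dd F(u\mid m,x)&\propto\frac{r_1\,\dd F(u\mid A=1,m,x)}{f(A=1\mid m,u,x)},\\
r_0\,\dd F(u\mid x)&\propto\frac{r_0\,\dd F(u\mid A=0,x)}{f(A=0\mid u,x)}
\propto\frac{r_0\,\dd F(u\mid A=1,m,x)}{f(A=1,m\mid u,x)}.
\end{aligned}
\end{equation}
Hence \eqref{eq:q1} and Assumption~\ref{as:W}(i) give $r_1=0$, while \eqref{eq:q0} and either part of Assumption~\ref{as:W} give $r_0=0$.

\medskip\noindent
\emph{Conclusion.} In the three cases we have, respectively, $e_1=e_0=0$, $r_1=r_0=0$ and $e_1=r_0=0$, whatever the other two functions are. So \eqref{eq:bias} gives $\E[\phi]=\Psi$, which is Part 4. Setting those two functions to zero shows that $\Psi-\E[(1-A)Y]$ equals, respectively,
\[
\E[AH_0],\qquad \E[Aq_1Y],\qquad \E[(1-A)q_0H_1].
\]
Finally, $\E[(1-A)Y]$ equals $\E[(1-A)h_1(W,M,0,X)]$ under \eqref{eq:h1}, and the latter equals $\E[(1-A)h_0(W,0,X)]$ under \eqref{eq:h0}. This gives Parts 1--3. \qed

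\section{Proof of the semiparametric consequences}

\subsection{Proof of Corollary~\ref{cor:if}}

By \eqref{eq:phi} and the last step above, under any law at which $h$ solves \eqref{eq:h1}--\eqref{eq:h0}, the mean of $\phi(h,q')$ equals that of $h_0(W,A,X)$ for every $q'$. Also,
\[
\phi(h',q')-\phi(h,q')=\sum_{j=0}^1\rho_j'(H_j'-H_j),
\]
and $\E[\rho_j(H_j'-H_j)]=0$ by \eqref{eq:q1}--\eqref{eq:q0}. Taking expectations proves (i).

The first observation gives $\Psi_t=\E_t[\phi(h^t,q)]$, and (i) gives $\Psi=\E[\phi(h^t,q)]$. Therefore $(\Psi_t-\Psi)/t=\E[\phi(h^t,q)s_t]\to\E[\phi(h,q)s]$. Since $\E[s]=\lim\E[s_t]=0$, this proves (ii). \qed

\end{document}
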